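\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\clco}{\operatorname{cl\,co}}
\newcommand{\cone}{\operatorname{cone}}

\title{Separation of Regular Co-Radiant Sets via a Single Hahn--Banach Functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the separation theorem for regular co-radiant sets
due to Garc\'ia-Casta\~no and Melguizo-Padial. One application of the
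Hahn--Banach theorem produces an open Bishop--Phelps cone containing the first
set. Regularity forces all sufficiently long vectors of this cone into the
second set, and the separating inequalities follow by homogeneity. The argument
needs neither approximating sequences nor any earlier nonlinear separation
theorem. It works in every real normed space and does not require the second
set to be bounded away from the origin. We also show that, when the second set
is regular, the remaining hypotheses are necessary.
\end{abstract}

\section{Introduction}

Co-radiant sets describe the tolerances allowed in approximate vector
optimization. Guti\'errez, Jim\'enez and Novo \cite{GJN} used them to treat
several notions of approximate efficiency at once, and the scalarization of
these notions leads to the problem of separating two such sets. For cones,
Kasimbeyli \cite{Kas} obtained separation by the sum of a linear functional and
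a multiple of the norm. Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese
\cite{GMP} carried his result to arbitrary normed spaces by means of the strict
separation property (SSP); see also \cite{GGMT}. For co-radiant sets, the
finite-dimensional case was studied by Sayadi-bander et al.\ \cite{SPKB}, and
Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM25} treated normed spaces when
the second set has a norm-base.

In \cite[Theorem~6.1]{GM26}, the latter authors weakened the norm-base
hypothesis to a condition that they call regularity. Theirs is the only proof
of that theorem known to us. It approximates the cone generated by the second
set from inside, locates the boundaries of the approximating cones, and proves
that the SSP eventually holds for them. It then invokes the norm-base theorem
\cite[Theorem~4.6]{GM25}. The separation theory of \cite{GM25} rests in turn on
a second stability result for the SSP, under enlargement of the first cone,
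and on the cone separation theorem of \cite{GMP}.

In this paper we prove the theorem from the definitions. The point is that the
functional given by the SSP of the original pair already solves the problem.
Its open Bishop--Phelps cone lies in one interior reduction of the second cone,
so regularity can be applied to it immediately. The SSP never has to be
verified for another pair, and both stability results, together with the
norm-base theorem, drop out of the argument.

The elementary devices that remain come from the works just cited. Linear
separation of spherical sections goes back to \cite{Kas} and is used here as in
\cite[Theorem~3.1]{GMP}. Our connectedness step is the segment argument of
\cite[Theorem~3.3]{GMP}. Lipschitz estimates like ours occur in
\cite[Lemma~3.4]{GM25} and \cite[Proposition~3.8]{GM26}, and short and long
vectors are treated separately in the proof of \cite[Theorem~4.1]{GM25}. Our
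contribution is the direct route, which applies these devices to one fixed
functional.

Section~2 collects the definitions. Section~3 contains the proof of the
separation theorem, followed by a converse. Section~4 summarizes the role of
each hypothesis.

\section{Preliminaries}

Let \(X\) be a real normed space with dual \(X^*\). Its open unit ball is
\(B_X^\circ\), and the unit spheres of \(X\) and \(X^*\) are \(S_X\) and
\(S_{X^*}\). The symbols \(\cl\), \(\intt\), \(\bd\) and \(\co\) stand for
closure, interior, boundary and convex hull, and
\(\cone(A):=\{sx:s\ge0,\ x\in A\}\).

The only theorem used without proof is the following form of the Hahn--Banach
theorem \cite[Theorem~1.7]{Bre}: \emph{if \(D\subset X\) is nonempty, closed
and convex, and \(0_X\notin D\), then \(\inf_D f>0\) for some
\(f\in S_{X^*}\).}

Once \(f\in S_{X^*}\) has been fixed, we write
\[
p_\alpha(x):=f(x)-\alpha\|x\|,\qquad x\in X,\quad 0<\alpha<1.
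\]
By the triangle inequality, the positively homogeneous function \(p_\alpha\) is
concave and \(2\)-Lipschitz. It also satisfies
\(p_\alpha(x)\le(1-\alpha)\|x\|\).

\subsection*{Cones and the SSP}

By a cone we mean a nonempty set, not necessarily convex, that is stable under
multiplication by nonnegative scalars.

\begin{definition}[{\cite[Definition~3.1]{GM26}}]
For a cone \(H\subset X\) and \(\varepsilon>0\), put
\[
\vee H:=\bd H\cap S_X,\qquad
\Sigma_\varepsilon(H):=\cone(\vee H+\varepsilon B_X^\circ)\setminus\{0_X\}.
\]
We call \(H^{-\varepsilon}:=H\setminus\Sigma_\varepsilon(H)\) the
\(\varepsilon\)-interior reduction of \(H\).
\end{definition}

Multiplication by a positive scalar is a homeomorphism of \(X\) that maps \(H\)
onto itself, so it preserves \(\bd H\). Consequently,
\begin{equation}
\label{eq:boundary}
\bd H\subset\Sigma_\varepsilon(H)\cup\{0_X\}\qquad\forall\varepsilon>0.
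\end{equation}

\begin{definition}[{\cite[Definition~2]{GMP}}]
A pair \((C,H)\) of cones different from \(\{0_X\}\) has the SSP when the
closed convex set
\[
D(C,H):=\cl\bigl(\co(C\cap S_X)-\co(\vee H\cup\{0_X\})\bigr)
\]
does not contain the origin.
\end{definition}

\subsection*{Regular Co-radiant Sets}

A set \(\cK\subset X\) is called co-radiant when \(s\cK\subset\cK\) for all
\(s\ge1\). As in \cite{GM26}, such sets are taken to be nonempty subsets of
\(X\setminus\{0_X\}\). We write
\[
d_{\cK}:=\inf\{\|x\|:x\in\cK\},\qquad \cK(\eta):=\eta\cK\quad(\eta>0).
\]
For \(t>0\), the set \(\cK\cap tS_X\) is a norm-base of \(\cK\) when each point
of \(\cK\) is a positive multiple of one of its points, that is, when
\(tx/\|x\|\in\cK\) for all \(x\in\cK\).

\begin{definition}[{\cite[Definitions~4.1 and~4.2]{GM26}}]
A co-radiant set \(\cK\) is regular when each of the sets
\[
\cK^{-\varepsilon}:=\cK\cap(\cone(\cK))^{-\varepsilon},\qquad\varepsilon>0,
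\]
is empty or has a norm-base.
\end{definition}

\section{A Direct Proof of the Separation Theorem}

The statement below contains \cite[Theorem~6.1]{GM26}. That result has the same
conclusion, but it also assumes \(d_{\cK}>0\), and it requires \(\clco(\cC)\)
to meet the subset \(\intt(\cK)\) of \(\cone(\cK)\).

\begin{theorem}
\label{thm:main}
Let \(\cC,\cK\subset X\) be co-radiant. Suppose that \(\cK\) is regular and that
\begin{equation}
\label{eq:hyp}
\begin{gathered}
d_{\cC}>0,\qquad \clco(\cC)\cap\cone(\cK)\neq\varnothing,\\
(\cone(\cC),\cone(\cK))\text{ has the SSP}.
\end{gathered}
\end{equation}
Then one can choose \(f\in S_{X^*}\) and \(0<\alpha_1<\alpha_2<1\) with the
following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The number
\(\lambda:=\inf\{f(y)-\alpha\|y\|:y\in\cC,\ \alpha\in(\alpha_1,\alpha_2)\}\)
is positive.
\item For some \(\eta_0>0\), the inequalities
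\[
f(y')-\alpha\|y'\|<\frac{\eta}{\eta_0}\lambda<\lambda<f(y)-\alpha\|y\|
\]
hold whenever \(\eta\in(0,\eta_0)\), \(\alpha\in(\alpha_1,\alpha_2)\),
\(y'\in X\setminus\intt(\cK(\eta))\) and \(y\in\clco(\cC)\).
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the functional.}
Put \(H:=\cone(\cK)\). The Hahn--Banach theorem, applied to
\(D(\cone(\cC),H)\), gives \(f\in S_{X^*}\) with
\[
0\le a:=\sup_{\vee H\cup\{0_X\}}f\;<\;b:=\inf_{\cone(\cC)\cap S_X}f\le1.
\]
Fix any \(a<\alpha_1<\alpha_2<b\). Since \(f(y)\ge b\|y\|\) on \(\cC\),
\[
\lambda=\inf_{\cC}p_{\alpha_2}\ge(b-\alpha_2)d_{\cC}>0,
\]
which is (a). The set \(\{p_{\alpha_2}\ge\lambda\}\) is closed and convex,
contains \(\cC\), and omits \(0_X\). Hence
\begin{equation}
\label{eq:lower}
p_\alpha(y)>p_{\alpha_2}(y)\ge\lambda
\qquad\forall y\in\clco(\cC),\quad\forall\alpha\in[\alpha_1,\alpha_2).
\end{equation}

\emph{Step 2: its cone lies in an interior reduction.}
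Put \(U:=\{p_{\alpha_1}>0\}\) and \(\varepsilon:=(\alpha_1-a)/2\). If
\(v\in\vee H\) and \(\|z\|<\varepsilon\), then
\[
p_{\alpha_1}(v+z)\le a-\alpha_1+2\|z\|<0.
\]
By homogeneity, \(U\) misses \(\Sigma_\varepsilon(H)\cup\{0_X\}\), and so it
misses \(\bd H\) by \eqref{eq:boundary}. On the other hand, \(U\) contains
\(\clco(\cC)\) by \eqref{eq:lower}, so it meets \(H\). A convex set that meets
\(H\) and misses \(\bd H\) lies in \(H\), because it is connected. Thus
\(U\subset H\setminus\Sigma_\varepsilon(H)=H^{-\varepsilon}\).

\emph{Step 3: regularity.}
Each \(x\in U\) is a nonzero point of \(H\), so it has a positive multiple in
\(\cK\). This multiple is still in \(U\), hence in \(\cK^{-\varepsilon}\). In
particular \(\cK^{-\varepsilon}\neq\varnothing\), and regularity provides a
norm-base \(\cK^{-\varepsilon}\cap tS_X\). Therefore
\begin{equation}
\label{eq:radius}
tx/\|x\|\in\cK\qquad\forall x\in U.
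\end{equation}
By co-radiance, \(\cK\) contains the open set \(\{x\in U:\|x\|>t\}\).

Let \(\alpha\in(\alpha_1,\alpha_2)\) and \(x\notin\intt(\cK)\). Then either
\(x\notin U\), which gives \(p_\alpha(x)\le p_{\alpha_1}(x)\le0\), or
\(\|x\|\le t\), which gives \(p_\alpha(x)\le(1-\alpha)t\). In both cases
\(p_\alpha(x)<t\). Now put \(\eta_0:=\lambda/t\). For \(\eta\in(0,\eta_0)\) and
\(y'\notin\intt(\cK(\eta))\), we may take \(x=y'/\eta\) and obtain
\[
p_\alpha(y')<\eta t=\frac{\eta}{\eta_0}\lambda<\lambda.
\]
Together with \eqref{eq:lower}, this is (b).
\end{proof}

\begin{remark}
The proof also gives the explicit range of \(\eta\) known in the norm-base case
\cite{GM25}. Indeed, \(f\), \(\alpha_1\), \(\alpha_2\) and \(\lambda\) are
chosen before \(t\), and \eqref{eq:radius} holds for the radius \(t\) of any
norm-base of \(\cK\) itself. If \(\mathcal I_{\cK}\) is the infimum of these
radii, we obtain \(p_\alpha(y')<\lambda<p_\alpha(y)\), with \(\alpha,y,y'\) as
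in (b), for every \(\eta>0\) such that \(\eta\,\mathcal I_{\cK}<\lambda\).
\end{remark}

\noindent We close the section with a converse, which needs no regularity. A
related converse, for two sets that both have norm-bases, is part of
\cite[Theorem~4.1]{GM25}.

\begin{proposition}
\label{prop:converse}
Let \(\cC,\cK\subset X\) be co-radiant. If \textup{(a)} and \textup{(b)} hold
for some \(f\in S_{X^*}\) and \(0<\alpha_1<\alpha_2<1\), then \eqref{eq:hyp}
holds.
\end{proposition}

\begin{proof}
Put \(H:=\cone(\cK)\). For \(y\in\cC\), (a) gives
\(\|y\|\ge p_{\alpha_2}(y)\ge\lambda>0\). Hence \(d_{\cC}>0\), and
\(f\ge\alpha_2\) on \(\cone(\cC)\cap S_X\). No point can serve as both \(y\)
and \(y'\) in (b), so
\[
\clco(\cC)\subset\intt(\cK(\eta))\subset\intt H
\qquad\forall\eta\in(0,\eta_0).
\]
This proves the intersection condition. It also shows that each \(v\in\vee H\)
can serve as \(y'\) for every \(\eta\in(0,\eta_0)\). Letting \(\eta\downarrow0\)
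and \(\alpha\downarrow\alpha_1\) in (b), we get \(f(v)\le\alpha_1\). Since also
\(f(0_X)\le\alpha_1\), linearity and continuity yield
\(f\ge\alpha_2-\alpha_1>0\) on \(D(\cone(\cC),H)\). Thus the SSP holds.
\end{proof}

\section{Conclusions}

We have derived the separation theorem for regular co-radiant sets directly
from linear separation, using each hypothesis once. The SSP supplies the
functional, and \(d_{\cC}>0\) makes the level \(\lambda\) positive. The
intersection condition places the cone \(U\) on the correct side of
\(\bd(\cone(\cK))\). Regularity, used only for
\(\varepsilon=(\alpha_1-a)/2\), supplies the radius \(t\) and with it the
constant \(\eta_0=\lambda/t\). By Proposition~\ref{prop:converse}, for regular
\(\cK\) the conditions \eqref{eq:hyp} describe exactly the pairs
\((\cC,\cK)\) that can be separated in this way.

\begin{thebibliography}{9}

\bibitem{GJN}
C.~Guti\'errez, B.~Jim\'enez and V.~Novo.
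A unified approach and optimality conditions for approximate solutions of
vector optimization problems.
\emph{SIAM J. Optim.}, 17:688--710, 2006.

\bibitem{Kas}
R.~Kasimbeyli.
A nonlinear cone separation theorem and scalarization in nonconvex vector
optimization.
\emph{SIAM J. Optim.}, 20:1591--1619, 2010.

\bibitem{GMP}
F.~Garc\'ia-Casta\~no, M.~\'A.~Melguizo-Padial and G.~Parzanese.
Sublinear scalarizations for proper and approximate proper efficient points in
nonconvex vector optimization.
\emph{Math. Methods Oper. Res.}, 97:367--382, 2023.

\bibitem{GGMT}
F.~Garc\'ia-Casta\~no, C.~G\"unther, M.~\'A.~Melguizo-Padial and C.~Tammer.
Symmetric and non-symmetric cone separation via Bishop--Phelps cones in normed
spaces.
arXiv:2503.10184, 2025.

\bibitem{SPKB}
A.~Sayadi-bander, L.~Pourkarimi, R.~Kasimbeyli and H.~Basirzadeh.
Coradiant sets and \(\varepsilon\)-efficiency in multiobjective optimization.
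\emph{J. Global Optim.}, 68:587--600, 2017.

\bibitem{GM25}
F.~Garc\'ia-Casta\~no and M.~\'A.~Melguizo-Padial.
Nonlinear separation theorems for co-radiant sets and optimality conditions for
approximate and proper approximate solutions in vector optimization.
arXiv:2503.10193, 2025.

\bibitem{GM26}
F.~Garc\'ia-Casta\~no and M.~\'A.~Melguizo-Padial.
Separation of regular co-radiant sets via inner approximating sequences, radial
profile functions and applications to optimization.
arXiv:2607.10727, 2026.

\bibitem{Bre}
H.~Brezis.
\emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
Springer, New York, 2011.

\end{thebibliography}

\end{document}
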